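# On the Maximum Mutual Information Capacity of Deep Nonlinear Architectures for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum mutual information (MMI) of deep networks with Frobenius-bounded weights and Gaussian output noise, for every input distribution of finite variance and all 1-Lipschitz activations. Let $L\ge2$ be the depth and $N$ the narrowest width. We prove that the largest factor by which nonlinearity can raise the MMI above that of the linear architecture is $(\log 2N)^{1/L}$, up to universal constants, and that relu networks attain it. A single formula in the pairwise distances of the data gives the MMI with relative error tending to zero once the depth and the MMI are large compared with $\log\log N$. For white Gaussian data above an explicit signal-to-noise threshold, we find the MMI exactly at every depth.

## 1 Introduction

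How much information can an architecture keep about its input? Foggo and Yu [1] made this question precise by maximizing $I(X;Z)$ over the parameters of a network with input $X$ and representation $Z$. They wanted a measure of architectural complexity that responds to the dataset. For Gaussian data they obtained a water-filling formula, in the tradition of Linsker's infomax principle [2]. They argued that nonlinearity leaves it unchanged and that the narrowest layer governs it.

Two difficulties stand between that calculation and a general theory. The first is that data are rarely Gaussian, and a covariance matrix does not determine the MMI. The second is depth. The multilayer argument of [1] in effect constrains the product of the weight matrices, and this product does not control a nonlinear network. For example, $\mathrm{relu}(tx)+\mathrm{relu}(-tx)=t|x|$ has weight product zero for every $t>0$.

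We constrain each layer and allow arbitrary data. Our main result is that **nonlinearity adds almost no capacity, whatever the data**. Writing $H_N=\sum_{i\le N}1/i$, every architecture of depth $L\ge2$ and narrowest width $N$ satisfies

$$
\frac{H_N^{1/L}}{250}\;\le\;\sup_X\frac{\mathrm{MMI}_{\rm relu}}{\mathrm{MMI}_{\rm lin}}\;\le\;\sup_X\frac{\mathrm{MMI}}{\mathrm{MMI}_{\rm lin}}\;\le\;C\,H_N^{1/L},\tag{1}
$$

where $C$ is universal and $\mathrm{MMI}$ allows all 1-Lipschitz activations (Theorems 4 and 5). The upper bound comes from a capacity formula that applies to all data and is asymptotically exact (Theorems 1–3). We then obtain closed forms for whitened, Gaussian and manifold data (Theorems 6–8). We also treat skip layers, which [1] left open (Theorem 9).

The closest earlier result is the entropic Kneser–Poulsen theorem of Aishwarya and Li [3], which shows that the ratios in (1) equal one when $L=1$. It says nothing about a weight matrix placed after the activation beyond what its operator norm implies. Gabrié et al. [4] compute mutual information for random weights rather than optimal ones. Fisher information bounds [5], applied with the Frobenius norm of the Jacobian, do not detect depth. Linear and nonlinear encoders have been compared in compressed sensing [6, 7], under an output power constraint. The low-rank bias of weight norms is known for linear networks [8] and has been studied for nonlinear ones at large depth [9].

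Our proofs adapt three classical ideas: the singular-value covering behind Ruelle's entropy inequality [10], the potential kernels of fractal projection theory [11, 12], and Gaussian extremal inequalities [13].

## 2 Notation, Background, and Motivation

The information bottleneck view of learning treats $I(X;Z)$ as the complexity of a representation [14], and this quantity enters bounds on sampling loss and generalization [15, 16]. The MMI is the best bound on it that can be guaranteed before training.

The input $X\in\mathbb R^{N_0}$ has finite second moment. A network of depth $L\ge2$ is

$$
f=\phi_L\circ W_L\circ\cdots\circ\phi_1\circ W_1,\qquad Z=f(X)+\sigma\eta .
$$

Here $W_l\in\mathbb R^{N_l\times N_{l-1}}$ satisfies $\|W_l\|_F^2\le F_l$, and $\eta$ is an independent standard Gaussian vector. Each $\phi_l:\mathbb R^{N_l}\to\mathbb R^{N_l}$ is 1-Lipschitz for the Euclidean norm. It absorbs the bias and need not act coordinatewise. Put

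$$
N=\min(N_0,\dots,N_L),\qquad B=\sigma^{-2}F_1\cdots F_L .
$$

We write $\mathrm{MMI}(B)$ for the supremum of $I(X;Z)$ over weights and activations. Restricting to $\phi_l(u)=u$ defines $\mathrm{MMI}_{\rm lin}(B)$, and restricting to $\phi_l(u)=\mathrm{relu}(u+b_l)$ defines $\mathrm{MMI}_{\rm relu}(B)$. Each class is closed under $\phi\mapsto c\,\phi(\cdot/c)$ for $c>0$, so the budgets and the noise matter only through $B$. Unless stated otherwise, $\sigma=1$.

We have $\mathrm{MMI}_{\rm lin}\le\mathrm{MMI}_{\rm relu}\le\mathrm{MMI}$. The first inequality is the large-bias argument of [1]. Take $b_1=t\mathbf 1$ and $b_l=t\mathbf 1-tW_l\mathbf 1$ for $l\ge2$. Then $f(x)-t\mathbf 1\to W_L\cdots W_1x$ as $t\to\infty$, and mutual information is lower semicontinuous.

Logarithms are natural, and $\log^+=\max(\log,0)$. The singular values $s_1(W)\ge s_2(W)\ge\cdots$ are padded with zeros. A primed random vector is an independent copy, and $\mathbb E'$ averages over that copy. For $Y$ with finite second moment let

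$$
\mathcal I(Y)=I(Y;Y+\eta)=h(Y+\eta)-h(\eta).
$$

Thus $I(X;Z)=\mathcal I(f(X))$. We use four standard facts.

**(F1)** $\mathcal I(Y)\le\frac12\sum_i\log(1+\operatorname{Var}Y_i)$, and $\mathcal I(\sqrt r\,Y)\le\max(1,r)\,\mathcal I(Y)$. The first is the maximum entropy bound. The second holds because $\mathcal I(\sqrt r\,Y)$ is concave and nondecreasing in $r$ [17].

**(F2)** If $D\succeq\mathrm{Id}$ is diagonal, then $\mathcal I(DY)\le\mathcal I(Y)+\log\det D$. Indeed, $h(DY+\eta)=\log\det D+h(Y+D^{-1}\eta)$, and adding independent noise increases entropy.

**(F3)** (Shearer's inequality.) If a random set $A$ of coordinates, independent of $Y$, contains each coordinate with probability at least $\rho$, then $\mathbb E_A\,\mathcal I(Y_A)\ge\rho\,\mathcal I(Y)$. To see this, put $Z=Y+\eta$. The nonnegative terms $h(Z_i|Z_{<i})-h(\eta_i)$ sum to $\mathcal I(Y)$, and their sum over $A$ is at most $\mathcal I(Y_A)$. In particular, $\mathcal I$ is subadditive over any partition of the coordinates.

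**(F4)** $\mathcal I(Y)\ge-\mathbb E\log\mathbb E'e^{-|Y-Y'|^2/8}$. This is the Bhattacharyya lower bound [18, 19].

## 3 The MMI Bottleneck and the Cost of Depth

We first describe the picture informally. A network that carries $k$ directions must divide every layer's budget among them, which leaves a power gain of about $B/k^L$ for each. Depth therefore creates a bottleneck even when all layers are wide. More generally, giving direction $i$ a share $a_i$ of each budget yields the gain $c_i=Ba_i^L$.

The formula below measures what such gains reveal about a given distribution. For a matrix $W$ with $N_0$ columns and $c\in[0,\infty)^N$, define

$$
J(W,c)=-\mathbb E\log\mathbb E'\prod_{i=1}^N\bigl(1+c_i\,|W(X-X')|^2\bigr)^{-1/2},
$$

$$
\mathcal J(B)=\sup\Bigl\{J(W,c):\ \|W\|_F\le1,\ \sum_{i\le N}c_i^{1/L}\le B^{1/L}\Bigr\}.\tag{2}
$$

The architecture enters only through $N$, $L$ and $B$, and the data only through pairwise differences. We will show that random linear networks nearly attain (2), and that no nonlinear network can do much better.

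## 4 Multilayer Linear Networks

The first lemma is a form of the Schatten-norm description of deep linear networks [8].

**Lemma 1.** *$\mathrm{MMI}_{\rm lin}(B)$ is the supremum of $\mathcal I(PX)$ over the $N\times N_0$ matrices whose rows satisfy $\sum_i|P_i|^{2/L}\le B^{1/L}$.*

All lemmas are proved in the appendix.

**Theorem 1.** *For every input distribution, $\mathrm{MMI}_{\rm lin}(8B)\ge\mathcal J(B)-\log2$.*

*Proof.* Given any $W$ and $c$, let $\Gamma$ have $N$ rows and independent standard Gaussian entries, and set

$$
P=\operatorname{diag}(2\sqrt{c_i})\,\Gamma W .\tag{3}
$$

For each vector $v$, we have $\mathbb E_\Gamma e^{-|Pv|^2/8}=\prod_i(1+c_i|Wv|^2)^{-1/2}$. By (F4) and Jensen's inequality, every event $\mathcal E$ of positive probability determined by $\Gamma$ satisfies

$$
\mathbb E_\Gamma[\mathcal I(PX)\mid\mathcal E]\ \ge\ J(W,c)+\log\mathbb P(\mathcal E).\tag{4}
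$$

Now suppose $\|W\|_F\le1$, and write $c_i=Ba_i^L$. For any index set $G$ with $\sum_{i\in G}a_i\le1$, Hölder's inequality gives

$$
\Bigl(\sum_{i\in G}|P_i|^{2/L}\Bigr)^L\le4B\,\Xi_G,\qquad \Xi_G:=\sum_{i\in G}a_i|\Gamma_iW|^2,\qquad\mathbb E\,\Xi_G\le1.\tag{5}
$$

If $c$ is admissible in (2), take $G=\{1,\dots,N\}$ and $\mathcal E=\{\Xi_G\le2\}$. This event has probability at least $1/2$. Apply (4) and Lemma 1. ∎

At large depth, multiplying $B$ by a constant has little effect. The next lemma quantifies this.

**Lemma 2.** *If $\kappa>1$ and $0\le t\le\mathrm{MMI}_{\rm lin}(\kappa B)$, then*

$$
\mathrm{MMI}_{\rm lin}(B)\ge\kappa^{-1/L}t-\tfrac52\sqrt{t\log\kappa}.
$$

## 5 Multilayer Networks with Lipschitz Activations

### 5.1 The Capacity Formula

For $q_1\ge\cdots\ge q_N\ge0$, with $q_i=0$ for $i>N$, define

$$
\Lambda(\tau)=\frac12\sum_i\log^+\frac{q_i^2}{\tau},\qquad\tau>0 .
$$

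The next lemma bounds a nonlinear composition through the products of the ordered singular values of its layers. Nothing is lost from one layer to the next.

**Lemma 3.** *Let $g$ be a composition of matrices $A_1,\dots,A_m$, $m\ge1$, and arbitrary 1-Lipschitz maps. Suppose $\prod_ls_i(A_l)\le q_i$ for all $i$. Then for every random vector $Y$, point $u$ and $\tau>0$,*

$$
\mathcal I(g(Y))\le\Lambda(\tau)+\tfrac\tau2\,\mathbb E|Y-u|^2 .
$$

The same function $\Lambda$ controls the probability that a random linear map shrinks a vector.

**Lemma 4.** *Let $q_1>0$ and $T=\sum_{i\le N}q_i^2\gamma_i^2/i$, with independent standard Gaussians $\gamma_i$. Then $\mathbb P(\Lambda(T)\ge s)\le e^{-s}$ for all $s>0$. Hence $\mathbb Ee^{\theta\Lambda(T)}\le1/(1-\theta)$ for $0\le\theta<1$.*

A general distribution can have different scales and dimensions in different places. We therefore let the centre $u$ and the scale $\tau$ in Lemma 3 depend on the data point.

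**Theorem 2.** *Consider any network and any input distribution. Let $q_1\ge\cdots\ge q_N$ satisfy $q_i\ge\prod_{l\ge2}s_i(W_l)$, and put $c_i=q_i^2/i$. Then $I=I(X;Z)$ satisfies*

$$
\theta I\le J(W_1,c)+\log\frac1{1-\theta}\qquad(0\le\theta<1).\tag{6}
$$

*In particular $I-\log(1+I)-1\le J(W_1,c)$, and*

$$
\mathrm{MMI}(B)-\log\bigl(1+\mathrm{MMI}(B)\bigr)-1\le\mathcal J(H_NB).\tag{7}
$$

*Proof.* We may assume $q_1>0$. Put $Y=W_1X$ and write $f(X)=g(Y)$, where $g$ begins with the orthogonal projection onto the range of $W_1$. With this projection included, some matrix in $g$ has rank at most $N$, so Lemma 3 applies to $g$.

Let $T$ be as in Lemma 4. Since $\mathbb Ee^{-Tv/2}=\prod_i(1+c_iv)^{-1/2}$ for $v\ge0$,

$$
J(W_1,c)=-\mathbb E\log\omega(Y),\qquad\omega(y):=\iint e^{-\tau|y-u|^2/2}\,P_Y(du)\,P_T(d\tau).
$$

This is finite by Jensen's inequality. Given $Y=y$, draw $V=(U,S)$, independently of $\eta$, from the density $e^{-\tau|y-u|^2/2}/\omega(y)$ with respect to $P_Y\otimes P_T$. With $D$ denoting relative entropy,

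$$
\begin{aligned}
J(W_1,c)&=\mathbb E\,D(P_{V|Y}\,\|\,P_Y\otimes P_T)+\tfrac12\mathbb E\,S|Y-U|^2\\
&\ge I(Y;V)+D(P_S\|P_T)+\tfrac12\mathbb E\,S|Y-U|^2 .
\end{aligned}
$$

Applying Lemma 3 conditionally on $V$ gives

$$
I\le I(Y;V)+I(Y;Z|V)\le I(Y;V)+\mathbb E\Lambda(S)+\tfrac12\mathbb E\,S|Y-U|^2 .
$$

The Donsker–Varadhan inequality and Lemma 4 give

$$
\theta\,\mathbb E\Lambda(S)\le D(P_S\|P_T)+\log\frac1{1-\theta}.
$$

All terms are nonnegative, so the three displays imply (6). The second claim follows by taking $\theta=I/(1+I)$.

For (7), normalize $F_1=1$ and take $q_i=\prod_{l\ge2}s_i(W_l)$. Hölder's inequality with $L$ factors gives

$$
\sum_{i\le N}c_i^{1/L}=\sum_{i\le N}\Bigl(\frac1i\prod_{l\ge2}s_i(W_l)^2\Bigr)^{1/L}\le(H_NB)^{1/L}.\tag{8}
$$

Thus $J(W_1,c)\le\mathcal J(H_NB)$. Take the supremum over networks. ∎

### 5.2 Comparison with Linear Networks

The two bounds meet at the same quantity $J$, so we can replace each individual network by a linear one.

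**Theorem 3.** *Let $\kappa=8H_N$, and fix any input distribution.*

*(a) For every network with information $I$, there is a linear network of the same widths with information at least $I-\log(1+I)-2$. Its layers $2,\dots,L$ have the same singular values as the original ones, and its first layer satisfies $\|\widetilde W_1\|_F^2\le\kappa\|W_1\|_F^2$.*

*(b) With the budgets unchanged,*

$$
\mathrm{MMI}_{\rm lin}(B)\ge\kappa^{-1/L}\,\mathrm{MMI}(B)-4\sqrt{\mathrm{MMI}(B)\log\kappa}.
$$

*(c) Along any sequence of architectures, budgets and distributions with $\min\{L,\mathrm{MMI}(B)\}/\log\kappa\to\infty$,*

$$
\mathrm{MMI}(B)\sim\mathrm{MMI}_{\rm relu}(B)\sim\mathrm{MMI}_{\rm lin}(B)\sim\mathcal J(B).
$$

*Proof.* (a) Replace each $W_l$, $l\ge2$, by the rectangular diagonal matrix of its singular values. Let $\widetilde W_1=\operatorname{diag}(2/\sqrt i)\,\Gamma W_1$, padded with zero rows. Up to padding, the product of these matrices is (3), with $W=W_1$ and $c_i=i^{-1}\prod_{l\ge2}s_i(W_l)^2$. Since $\mathbb E\|\widetilde W_1\|_F^2=4H_N\|W_1\|_F^2$, the norm condition holds with probability at least $1/2$. Combine (4) with Theorem 2.

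(b) Let $M=\mathrm{MMI}(B)$. The claim is trivial if $M\le16\log\kappa$. Otherwise $M>33$, and so $\log(1+M)+2\le\sqrt{M\log\kappa}$. By (a), we may apply Lemma 2 with $t=M-\log(1+M)-2$.

(c) Part (b) gives the first two equivalences. Lemma 2, applied at $B$ and at $B/\kappa$, shows that

$$
\mathrm{MMI}_{\rm lin}(B/\kappa)\sim\mathrm{MMI}_{\rm lin}(B)\sim\mathrm{MMI}_{\rm lin}(\kappa B).
$$

By (7) and Theorem 1, $\mathcal J(B)$ lies between $(1-o(1))\mathrm{MMI}_{\rm lin}(B/\kappa)$ and $\mathrm{MMI}_{\rm lin}(\kappa B)+\log2$. ∎

For example, $\kappa^{1/L}<1.09$ when $N=4096$ and $L=50$.

To obtain (1), we must also remove the additive errors. The next lemma says that a small linear MMI forces the data to concentrate near one point.

**Lemma 5.** *Suppose $m=\mathrm{MMI}_{\rm lin}(B)$ lies in $(0,\frac1{2e}]$, and let $\ell=\log\frac1{2m}$. If $\|W\|_F^2\le B$, there is a point $y_0$ with $\mathbb E\min(|WX-y_0|^2,\ell)\le C_0m$, where $C_0$ is universal.*

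**Theorem 4.** *There is a universal constant $C$ such that, for every architecture, budget and input distribution,*

$$
\mathrm{MMI}(B)\le C\,H_N^{1/L}\,\mathrm{MMI}_{\rm lin}(B).
$$

*Proof.* Put $m=\mathrm{MMI}_{\rm lin}(B)$ and $\beta=H_N^{1/L}\ge1$. Fix a network, normalized so that $F_1=1$. Take $c$ as in (8), and write $c_i=Ba_i^L$. Then $a_i\le1$ and $\sum_ia_i\le\beta$.

Starting from singletons, merge groups of indices as long as their total weight $\sum_Ga_i$ stays at most $1$. At the end, at most one group has weight at most $1/2$, so there are at most $3\beta$ groups. Let $P$ be the matrix (3) with $W=W_1$, and let $P_G$ consist of its rows in a group $G$. By (5), Lemma 1 and (F1),

$$
\mathbb E_\Gamma\,\mathcal I(P_GX)\le\mathbb E(1+4\Xi_G)\,m\le5m .
$$

Subadditivity and (4) give $J(W_1,c)\le15\beta m$. Taking $\theta=1/2$ in (6), we obtain for every input distribution

$$
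I(X;Z)\le30\beta m+2.\tag{9}
$$

This suffices when $m>1/(2e)$. If $m=0$, then $X$ is constant.

In the remaining case, apply Lemma 5 to $Y=\sqrt B\,W_1X$. Let $E$ be the indicator of $\{|Y-y_0|^2>\ell\}$, so that $p=\mathbb P(E=1)\le C_0m/\ell$. With $h_2$ the binary entropy,

$$
I(X;Z)\le h_2(p)+(1-p)\,I(X;Z|E=0)+p\,I(X;Z|E=1).
$$

We bound the three terms in turn. Since $p\log(m/p)\le m-p$ and $\log(1/m)\le2\ell$,

$$
h_2(p)\le p\log(1/p)+p\le2\ell p+m\le(2C_0+1)m .
$$

The output $f(X)$ is a 1-Lipschitz function of $Y$. By (F1), the second term is therefore at most $\frac12\mathbb E[|Y-y_0|^2;E=0]\le C_0m/2$.

For the third term, let $m_1$ be the linear MMI of the law of $X$ given $E=1$. Every linear network satisfies $I(X;Z)\ge I(X;Z|E)\ge p\,I(X;Z|E=1)$, so $pm_1\le m$. Applying (9) to that law bounds the third term by $30\beta m+2C_0m$. ∎

## 6 Multilayer Relu Networks

The harmonic number cannot be removed. We construct data whose covariance is isotropic but whose coordinate magnitudes hold a signal of random dimension. A linear network must divide its first layer among all these dimensions. One relu layer exposes the signal for all of them at once.

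**Theorem 5.** *For every architecture and every $B>0$, there is a bounded input $X$ with*

$$
\mathrm{MMI}_{\rm relu}(B)\ge\tfrac1{250}H_N^{1/L}\,\mathrm{MMI}_{\rm lin}(B)>0 .
$$

*For fixed $L$ and all large $N$, this input also satisfies $\mathrm{MMI}_{\rm lin}(H_NB/13000)\le2^{-1/L}\,\mathrm{MMI}_{\rm relu}(B)$.*

*Proof.* Rescaling $X$, we may take $\sigma=F_1=\cdots=F_L=1$. If $H_N\le6$, any bounded nonconstant input works. Otherwise let $n$ be the largest power of two with $2n\le N$, and put $H=H_{n-1}$. Then $H\ge\log n>H_N-3$, so $H>3$ and $H_N<2H$.

*The data.* Let $\chi_1,\dots,\chi_{n-1}\in\mathbb R^n$ be the Haar vectors, normalized so that $|\chi_i|^2=n$. They are orthogonal to each other and to $\mathbf 1$. Those with $2^j\le i<2^{j+1}$ have disjoint supports and nonzero entries $\pm2^{j/2}$.

Let $R\in\{1,\dots,n-1\}$ satisfy $\mathbb P(R\ge i)=1/i$ on this range. Then $\mathbb ER=H$ and $\mathbb E\log R\le1$. The entropy of $R$ is at most $\mathbb E\log(R(R+1))<3$. Take $z_i$ uniform on $[-1,1]$ and uniform signs $\epsilon_a$, all independent of each other and of $R$. With $A=320H^{L-1}$, set

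$$
X_a=\sqrt{AR^L}\;\epsilon_a\Bigl(1+\frac1{4\sqrt R}\sum_{i\le R}z_i\chi_i(a)\Bigr),\qquad a\le n,
$$

and let the other coordinates vanish. The bracket lies in $[0,2]$, since $\sum_{2^j\le R}2^{j/2}<4\sqrt R$. The signs make the conditional covariance diagonal, and $\operatorname{Cov}(X|R)\preceq2AR^L\,\mathrm{Id}$.

*Linear networks.* Since $\mathbb P(R>t)\le1/t$, for every $b\ge0$,

$$
\mathbb E\log\bigl(1+(bR)^L\bigr)\le bL\int_0^\infty\frac{s^{L-2}}{1+s^L}\,ds=\frac{b\pi}{\sin(\pi/L)}\le bL\Bigl(\frac\pi2\Bigr)^{2/L}.
$$

The last step uses the convexity of $\log(x/\sin x)$ on $[0,\pi/2]$. Conditioning on $R$ and using (F1) gives

$$
\mathcal I(PX)\le3+\tfrac12\sum_i\mathbb E\log(1+2AR^L|P_i|^2).
$$

Hence, by Lemma 1, for every $r>0$,

$$
\mathrm{MMI}_{\rm lin}(r)\le3+\frac{LH}2\Bigl(\frac{1600\,r}H\Bigr)^{1/L}.\tag{10}
$$

*A relu network.* Let the first layer compute $\mathrm{relu}((x,-x)/\sqrt{2n})$ from the first $n$ coordinates. For $i<n$, let row $i$ of $W_2$ be $(iH)^{-1/2}(\chi_i,\chi_i)/\sqrt{2n}$. Let the later matrices be $\operatorname{diag}((iH)^{-1/2})_{i<n}$. Each matrix, padded with zeros, has Frobenius norm one. Since $X$ is bounded, biases can keep all units of layers $2,\dots,L$ in their linear range.

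Up to a constant shift, output $i\le R$ equals $\alpha_iz_i$, where

$$
\alpha_i^2=\frac{AR^{L-1}}{64\,(iH)^{L-1}}=5\,(R/i)^{L-1}.
$$

Given $R$, these outputs are independent, and

$$
\mathcal I(\alpha_iz_i)\ge\log(2\alpha_i)-\tfrac12\log(2\pi e)\ge\tfrac{L-1}2\log(R/i).
$$

Using $I(X;Z)\ge I(X;Z|R)$ and $R!\le eR^{R+1/2}e^{-R}$, we get

$$
\mathrm{MMI}_{\rm relu}(1)\ge\frac{L-1}2\,\mathbb E\log\frac{R^R}{R!}\ge\frac{L-1}2\Bigl(H-\frac32\Bigr).\tag{11}
$$

The right side is at least $LH/8$, while (10) gives $\mathrm{MMI}_{\rm lin}(1)\le22LH^{1-1/L}$. The ratio is at least $H^{1/L}/176\ge H_N^{1/L}/250$. The last assertion follows from (10) and (11), because $1-1/L\ge4^{-1/L}$, $1600/13000<1/8$ and $H_N/H\to1$. ∎

This completes the proof of (1). It also shows that the factor $8H_N$ in Theorem 3(a) is optimal up to a universal constant at every depth.

## 7 Closed Forms

### 7.1 Whitened Case

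For whitened data a different argument loses nothing. For $y>0$ define

$$
\psi_y(t)=\Bigl(1+\frac1y\Bigr)\log(1+yt),\qquad\Psi_y(Y)=2\Bigl(1+\frac1y\Bigr)\mathcal I(\sqrt y\,Y),
$$

and put $\psi_0(t)=t$ and $\Psi_0(Y)=\operatorname{tr}\operatorname{Cov}Y$. Let $w(y)=\psi_y(1)$. Its derivative $(y-\log(1+y))/y^2$ lies in $(0,\frac12)$, and $w$ increases from $w(0)=1$ to infinity. Define $x_L$ by $w(x_L)=L$. Then $e^{L-1}\le1+x_L\le e^L$.

Aishwarya and Li [3, Theorem 1.7] proved that $h(\phi(Y)+\sqrt s\,\eta)\le h(Y+\sqrt s\,\eta)$ for every 1-Lipschitz $\phi:\mathbb R^n\to\mathbb R^n$ and $s>0$. Thus activations do not increase $\Psi_y$. For $y=0$, the same follows from $\Psi_0(Y)=\frac12\mathbb E|Y-Y'|^2$. The next two lemmas handle the weight matrices.

**Lemma 6.** *If $w(y)=w(v)+1+c$ with $v,c\ge0$, then $\psi_y(st)\le\psi_v(t)+s+c$ for all $s,t\ge0$.*

**Lemma 7.** *Under the same hypothesis, every matrix $W$ and random vector $Y$ satisfy*

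$$
\Psi_y(WY)\le\Psi_v(Y)+\|W\|_F^2+c\operatorname{rank}W .
$$

**Theorem 6.** *Let $\operatorname{Cov}X\preceq\lambda\,\mathrm{Id}$ and $k=\min\{N,(\lambda B/x_L)^{1/L}\}$. Then*

$$
\mathrm{MMI}(B)\le\frac k2\log\Bigl(1+\frac{\lambda B}{k^L}\Bigr).
$$

*Equality holds if $X\sim\mathcal N(0,\lambda\,\mathrm{Id})$ and $k$ is an integer. In particular, for this input and all $\lambda B\ge x_LN^L$,*

$$
\mathrm{MMI}=\mathrm{MMI}_{\rm relu}=\mathrm{MMI}_{\rm lin}=\frac N2\log\Bigl(1+\frac{\lambda F_1\cdots F_L}{\sigma^2N^L}\Bigr).
$$

*Proof.* Let $x=\lambda B/k^L\ge x_L$. Rescale so that $\lambda=1$, every $F_l=k$, and $\sigma^{-2}=x$. Put $c=w(x)-L\ge0$. Then $c=0$ unless $k=N$, so $cN=ck$.

Choose a layer $j$ with $\operatorname{rank}W_j\le N$, and define $y_l$ by $w(y_l)=l+c\,\mathbf 1_{\{l\ge j\}}$. Note that $y_L=x$. Each $\psi_y$ is concave with slope one at $t=1$, so $\psi_y(t)\le t+w(y)-1$. Applying (F1) in the left singular basis of $W_1$ gives

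$$
\Psi_{y_1}(W_1X)\le\sum_i\psi_{y_1}\bigl(s_i(W_1)^2\bigr)\le k+cN\,\mathbf 1_{\{j=1\}}.
$$

Now alternate the theorem of Aishwarya and Li with Lemma 7. Each further layer adds at most $k$, and layer $j$ adds at most $cN$ more. Therefore

$$
2\Bigl(1+\frac1x\Bigr)I(X;Z)=\Psi_x(f(X))\le Lk+cN=k\,w(x),
$$

which is the claimed bound. For equality, apply Lemma 1 with $k$ orthogonal rows of squared norm $B/k^L$. ∎

The bound stops depending on the width once $N$ exceeds $(\lambda B/x_L)^{1/L}$, which is about $(\lambda B)^{1/L}/e$. For white Gaussian data, the narrowest layer is thus the bottleneck below this threshold, as [1] proposed. Above it, the weight norms are.

### 7.2 Gaussian Case

**Theorem 7.** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. Define*

$$
\mathcal G(B)=\max_{k\in\{0,\dots,N\}}\Bigl[\frac k2\log\frac B{k^L}+\frac12\sum_{i\le k}\log\lambda_i\Bigr],
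$$

*where the term $k=0$ is zero. Then*

$$
\mathcal G(B)\le\mathrm{MMI}_{\rm lin}(B)\le\mathrm{MMI}(B)\le\mathcal G\bigl((1+1/x_L)B\bigr)+\frac L{2e}.
$$

*Proof.* For the lower bound, use rows of squared norm $B/k^L$ along the top $k$ eigenvectors.

For the upper bound, put $\widehat B=(1+1/x_L)B$. Given $t>0$, write $X=U+X_t$, with independent Gaussian summands of covariances $(\Sigma-t)_+$ and $\min(\Sigma,t)$. Apply Theorem 6 conditionally on $U$, and use $1+x\le(1+1/x_L)x$ for $x\ge x_L$. This gives

$$
I(X;Z)\le I(X;U)+I(X;Z|U)\le\max_{k\in[0,N]}\Bigl[\frac12\sum_i\log^+\frac{\lambda_i}t+\frac k2\log\frac{t\widehat B}{k^L}\Bigr].
$$

The bracket is continuous, convex in $\log t$ and concave in $k$. By the minimax theorem, we may choose $t$ after $k$. With $t=\lambda_{\max(1,\lceil k\rceil)}$, the bracket equals

$$
\frac12\int_0^k\log(\widehat B\lambda_{\lceil s\rceil})\,ds-\frac L2\,k\log k .
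$$

The integral is linear between consecutive integers. The function $-k\log k$ exceeds its linear interpolation between consecutive integers by at most $1/e$. Rounding $k$ in the better direction therefore costs at most $L/(2e)$. ∎

The factor $1+1/x_L$ is $1+O(e^{-L})$. For a power-law spectrum $\lambda_i=i^{-\alpha}$, the formula shows that the MMI grows like $B^{1/(L+\alpha)}$ until the narrowest layer is full.

### 7.3 Manifold Case

**Theorem 8.** *Let $d\ge1$ be an integer. Suppose that $A^{-1}\rho^d\le\mathbb P(|X-x|\le\rho)\le A\rho^d$ for all $x$ in the support of $X$ and all $\rho\le1$. Then $\mathrm{MMI}(B)$ and $\mathrm{MMI}_{\rm lin}(B)$ both equal*

$$
\max_{k\in\{0,\dots,\min(d,N)\}}\frac k2\log\frac B{k^L}\;+\;O\bigl(\log\log(3+B)\bigr),
$$

*with a constant depending only on $A$, $d$ and $N_0$.*

*Proof.* Call the maximum $\mathcal D(B)$. Since $N\le N_0$ and $\mathcal D(rB)\le\mathcal D(B)+\frac d2\log r$ for $r\ge1$, Theorems 1 and 2 reduce the claim to the same estimate for $\mathcal J(B)$.

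Take an admissible pair $(W,c)$, with $c$ nonincreasing and padded with zeros. Restrict the inner expectation in $J$ to $|X-X'|\le\min(1,c_d^{-1/2})$. This gives $J(W,c)\le\frac12\sum_{i\le d}\log^+c_i+O(1)$, which is at most $\mathcal D(B)+O(1)$ by the AM–GM inequality.

Conversely, suppose $\mathcal D(B)>0$, and let $k$ attain it. Take $W=\mathrm{Id}/\sqrt{N_0}$, and let $c$ have $k$ entries equal to $b=B/k^L>1$ and the rest zero. Split the inner expectation into dyadic shells with radii between $b^{-1/2}$ and $1$. As $k\le d$, each shell contributes $O(b^{-k/2})$, and so do the inner ball and the exterior. Hence $J(W,c)\ge\frac k2\log b-O(\log\log(3+B))$. ∎

## 8 Skip Layers, Pooling, and Dropout

A residual block is a map $u\mapsto u+V\phi(Uu)$ with $\phi$ 1-Lipschitz. In this section $N$ is the narrowest width along the main path.

**Theorem 9.** *Theorem 3(a) remains true if any of the layers after the first are residual blocks. Each such block is replaced by a linear residual block with the same dimensions and the same norms $\|U\|_F$ and $\|V\|_F$.*

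*Proof.* If $U$ or $V$ vanishes, the block is a translation and can be ignored. Otherwise, rescale $\phi$ so that $\|U\|_F=\|V\|_F$. The block factors as

$$
\begin{bmatrix}\mathrm{Id}&V\end{bmatrix}\circ(\mathrm{id}\times\phi)\circ\begin{bmatrix}\mathrm{Id}\\U\end{bmatrix}.
$$

The product of the $i$-th singular values of these two matrices is

$$
\sqrt{(1+s_i(U)^2)(1+s_i(V)^2)}\le1+d_i,\qquad d_i:=\tfrac12\bigl(s_i(U)^2+s_i(V)^2\bigr).
$$

Take $\widetilde U=\widetilde V^T$ to be rectangular diagonal with entries $\sqrt{d_i}$. Once the rescaling is undone, these matrices have the required norms, and $\mathrm{Id}+\widetilde V\widetilde U=\operatorname{diag}(1+d_i)$. Theorem 2 accepts upper bounds $q_i$ on the products of singular values, so the proof of Theorem 3(a) applies with the factors $1+d_i$. ∎

Our upper bounds cover several other components directly. Non-overlapping max or average pooling, padded with zeros, is 1-Lipschitz. A convolution is a weight matrix. Dropout masks and internal additive noise are independent of $X$, so conditioning on them can only increase $I(X;Z)$, and it leaves a network of our form. Any dropout rescaling is counted in the budgets.

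## 9 Conclusion

For any data distribution, norm-bounded nonlinear networks have at most $O((\log2N)^{1/L})$ times the capacity of linear ones, and this order is sharp. When the depth and the capacity are large compared with $\log\log N$, the capacities agree asymptotically and are given by (2). In that regime, activations can change which information a representation keeps, but hardly how much it is able to keep.

Some questions remain open. Our exact equality covers white Gaussian data with integer $k$, while general covariances leave the gap stated in Theorem 7. For weight sharing, dropout and noise in every layer, we have proved upper bounds only.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** The product $P=W_L\cdots W_1$ has rank at most $N$. Horn's inequality [20] states that $\sum_is_i(P)^r\le\sum_i\prod_ls_i(W_l)^r$ for all $r>0$. Taking $r=2/L$ and applying Hölder's inequality gives $\sum_is_i(P)^{2/L}\le B^{1/L}$. A rotation of the output makes the row norms equal to the singular values, without changing $\mathcal I(PX)$.

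Conversely, normalize $F_l=B^{1/L}$. Let $W_1$ have rows $|P_i|^{1/L-1}P_i$, with zero rows left as zero, and let the later matrices be $\operatorname{diag}(|P_i|^{1/L})$. After padding with zeros, these meet the budgets and have product $P$. ∎

**Proof of Lemma 2.** The claim is trivial for $t\le\log\kappa$. By continuity, we may assume $\log\kappa<t<\mathrm{MMI}_{\rm lin}(\kappa B)$. Choose $P$ admissible in Lemma 1 for $\kappa B$, with $\mathcal I(PX)\ge t$. Order its rows so that the costs $a_i=|P_i|^{2/L}$ are nonincreasing, padding with zero rows as needed. Put $\theta=\kappa^{-1/L}$. We claim that, for each integer $m\ge1$,

$$
\mathrm{MMI}_{\rm lin}(B)\ge(\theta-2/m)\,t-\tfrac m2\log\kappa.\tag{12}
$$

We may assume $m>2/\theta$. Multiply the first $m$ rows by $\kappa^{-1/2}$. This multiplies their costs by $\theta$ and, by (F2), loses at most $\frac m2\log\kappa$ of information.

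Next delete $\lceil1/\theta\rceil$ of these $m$ rows uniformly at random. This saves a cost of at least $a_m$. Each of them survives with probability at least $1-2/(\theta m)\ge\theta-2/m$.

For $j\ge1$, keep row $m+j$ exactly when $\lfloor\theta j+U\rfloor>\lfloor\theta(j-1)+U\rfloor$, where $U$ is uniform on $[0,1)$. Each such row survives with probability $\theta$, and at most $\theta j+1$ of the first $j$ survive. Summation by parts bounds their cost by $\theta\sum_{i>m}a_i+a_{m+1}$.

The total cost is therefore always at most $\theta\sum_ia_i\le B^{1/L}$, and (F3) gives (12). Take $m=\lceil2\sqrt{t/\log\kappa}\rceil$. The loss is at most $2\sqrt{t\log\kappa}+\frac12\log\kappa\le\frac52\sqrt{t\log\kappa}$. ∎

**Proof of Lemma 3.** First consider one matrix $A$ and numbers $r,t>0$. Let $Q=\max(A^TA,t)$, defined by acting on eigenvalues, and let $\xi\sim\mathcal N\bigl(0,(rt)^{-1}\mathrm{Id}-(rQ)^{-1}\bigr)$. Since $|Av|^2\le v^TQv$, Gaussian convolution gives, for every $v$,

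$$
\mathbb Ee^{-r|A(v-\xi)|^2/2}\ge\mathbb Ee^{-r(v-\xi)^TQ(v-\xi)/2}=\exp\Bigl(-\frac12\sum_i\log^+\frac{s_i(A)^2}t-\frac{rt}2|v|^2\Bigr).\tag{13}
$$

Number the matrices of $g$ in the order in which they act. Let $k$ be the number of indices $i$ with $\prod_ls_i(A_l)^2>\tau$. By continuity, there are positive numbers $t_l\in[s_{k+1}(A_l)^2,s_k(A_l)^2]$ with $\prod_lt_l=\tau$, where $s_0=\infty$. For this choice,

$$
\frac12\sum_l\sum_i\log^+\frac{s_i(A_l)^2}{t_l}=\frac12\sum_{i\le k}\log\frac{\prod_ls_i(A_l)^2}\tau\le\Lambda(\tau).
$$

Pass the point $u$ through $g$, adding an independent vector $\xi_l$ just before $A_l$. Take $\xi_l$ as in (13), with $t=t_l$ and $r=t_{l+1}\cdots t_m$. Call the random output $\zeta$. Apply (13) from the last matrix back to the first, each time conditioning on the earlier $\xi_l$. The Lipschitz maps do not increase distances, so

$$
\mathbb E_\zeta\,e^{-|g(y)-\zeta|^2/2}\ge e^{-\Lambda(\tau)-\tau|y-u|^2/2}\qquad\text{for every }y.\tag{14}
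$$

Let $\nu$ be the law of $\zeta+\eta$. For each point $z$,

$$
D(\mathcal N(z,\mathrm{Id})\|\nu)=-\mathbb E_\eta\log\mathbb E_\zeta\,e^{-|z-\zeta|^2/2-\langle\eta,z-\zeta\rangle}\le-\log\mathbb E_\zeta\,e^{-|z-\zeta|^2/2},
$$

because the logarithm of the inner expectation is convex in $\eta$. Finally, $\mathcal I(g(Y))\le\mathbb E\,D(\mathcal N(g(Y),\mathrm{Id})\|\nu)$. Combine this with (14). ∎

**Proof of Lemma 4.** On $(0,q_1^2]$, the function $\Lambda$ decreases continuously and strictly from infinity to zero. Choose $\tau$ with $\Lambda(\tau)=s$, and let $k=\#\{i:q_i^2>\tau\}$. The event $\Lambda(T)\ge s$ is the event $T\le\tau$. It forces $(\gamma_1,\dots,\gamma_k)$ into an ellipsoid with semi-axes $\sqrt{i\tau}/q_i$. Bounding the Gaussian density by its maximum gives

$$
\mathbb P(T\le\tau)\le\rho_ke^{-s},\qquad\rho_k=\frac{\sqrt{k!}}{2^{k/2}\,\Gamma(1+k/2)},
$$

where $\Gamma$ here is the gamma function. We have $\rho_0=1$, $\rho_1=\sqrt{2/\pi}$ and $\rho_{k+2}/\rho_k=\sqrt{(k+1)/(k+2)}$. Thus $\rho_k\le1$. Integrating the tail gives the moment bound. ∎

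**Proof of Lemma 5.** First let $V$ be a scalar variable with $\mathcal I(V)\le m$, and put $\omega(v)=\mathbb Ee^{-(v-V)^2/8}$. By (F4), $\mathbb E[-\log\omega(V)]\le m$. Some point $v_0$ therefore has $1-\omega(v_0)\le m$, and we translate so that $v_0=0$. Since $1-e^{-x}\ge\frac12\min(x,1)$,

$$
\mathbb E\min(V^2,8)\le16m,\qquad\mathbb P(V^2\ge8)\le2m=e^{-\ell}.
$$

For $v^2\ge32$, it follows that $\omega(v)\le e^{-v^2/32}+e^{-\ell}\le2e^{-z}$, where $z=\min(v^2/32,\ell)\ge1$. Hence $-\log\omega(v)\ge z/4\ge\min(v^2,\ell)/128$. Splitting at $V^2=32$ gives $\mathbb E\min(V^2,\ell)\le64m+128m$, and consequently

$$
\mathbb E\min((V-V')^2,\ell)\le768\,m.\tag{15}
$$

Now rotate the output so that $W$ has orthogonal rows, and put $Y=WX$. Each sign vector $\epsilon$ has $|\epsilon^TW|^2\le B$. By Lemma 1, (15) applies to $V=\langle\epsilon,Y\rangle$. For uniform signs, the Paley–Zygmund inequality gives $\mathbb P(\langle\epsilon,v\rangle^2\ge|v|^2/2)\ge1/12$. Averaging (15) over $\epsilon$ yields $\mathbb E\min(|Y-Y'|^2,\ell)\le24\cdot768\,m$. Take $y_0$ to be a suitable value of $Y'$. ∎

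**Proof of Lemma 6.** Since $0<w'<1/2$, we have $y-v\ge2$. Put $g(t)=\max_{s\ge0}[\psi_y(st)-s]$ and $\Delta=\psi_v-g$. For $t\le1/(1+y)$, we have $g(t)=0$. For larger $t$, the maximizer is $s=1+1/y-1/(yt)$, and $tg'(t)=s$. Thus, in this range,

$$
t\Delta'(t)=\frac{(1+v)t}{1+vt}-\frac{(1+y)t-1}{yt}=\frac{(t-1)\bigl((y-v)t-1\bigr)}{yt(1+vt)}.
$$

So $\Delta$ increases on $[0,1/(y-v)]$, decreases from there to $t=1$, and then increases. Since $\Delta(0)=0$ and $\Delta(1)=w(v)-w(y)+1=-c$, we conclude that $\Delta\ge-c$. ∎

**Proof of Lemma 7.** By rotation invariance, we may take $W=\operatorname{diag}(s_i)$ to be square. If $v=0$, then (F1) gives $\Psi_y(WY)\le\sum_i\psi_y(s_i^2\operatorname{Var}Y_i)$. Apply Lemma 6 to the terms with $s_i\ne0$.

Let $v>0$, and put $\alpha=2(1+1/y)$ and $\beta=2(1+1/v)\ge\alpha$. We first show that every scalar variable $V$ and $s\ge0$ satisfy

$$
\alpha\,\mathcal I(s\sqrt y\,V)-\beta\,\mathcal I(\sqrt v\,V)\le s^2+c\,\mathbf 1_{\{s\ne0\}}.\tag{16}
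$$

If $s^2y\le v$, the left side is nonpositive. Otherwise define $t\ge0$ by $\mathcal I(s\sqrt y\,V)=\frac12\log(1+s^2yt)$. The entropy power of $V+\eta/(s\sqrt y)$ is then $t+1/(s^2y)$. By the entropy power inequality, that of $V+\eta/\sqrt v$ is at least $t+1/v$. Hence $\mathcal I(\sqrt v\,V)\ge\frac12\log(1+vt)$. The left side of (16) is at most $\psi_y(s^2t)-\psi_v(t)$, and Lemma 6 applies.

To pass to vectors, let $Z=\sqrt y\,WY+\eta$ and $\widetilde Z=\sqrt v\,Y+\widetilde\eta$, with independent noises. Set $U_i=(\widetilde Z_{<i},Z_{>i})$. Telescoping $I(Y;\widetilde Z_{<i},Z_{\ge i})$ over $i$, as in [21], gives

$$
I(Y;Z)-I(Y;\widetilde Z)=\sum_i\bigl[I(Y_i;Z_i|U_i)-I(Y_i;\widetilde Z_i|U_i)\bigr].
$$

Since conditioning reduces entropy, we also have $I(Y;\widetilde Z)\ge\sum_iI(Y_i;\widetilde Z_i|U_i)$. As $\beta\ge\alpha$, it follows that

$$
\Psi_y(WY)-\Psi_v(Y)\le\sum_i\bigl[\alpha I(Y_i;Z_i|U_i)-\beta I(Y_i;\widetilde Z_i|U_i)\bigr].
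$$

The noises in coordinate $i$ are independent of $(Y_i,U_i)$. Apply (16) conditionally on $U_i$, and sum over $i$. ∎
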